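\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{problem}[theo]{Problem}
\newtheorem{definition}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sclr}[1]{\langle#1\rangle}
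\newcommand{\prox}[1]{{\rm Prox}_{#1}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\re}{Re}

\title{Douglas-Rachford splitting for nonconvex stochastic optimal control
with a continuum of scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On a finite scenario tree, the Douglas-Rachford iterates of a nonconvex stochastic optimal control problem are known to have strong cluster points, all of them stationary. We show that this property extends to a general scenario law if and only if the law is purely atomic. For any other law, a polynomial cost can make the iterates converge weakly to a non-stationary control, with no strong cluster point. We prove that the distance in norm from the iterates to the set of stationary controls nevertheless tends to zero, for every law. The reason is that, with finitely many stages and adapted data, an almost stationary control is always close to an exactly stationary one.
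\end{abstract}

\tableofcontents

\section{Introduction}

Scenario decomposition methods are usually analyzed on a finite tree, although the tree often stands for a continuous distribution. Caffier, Malisani and Pfeiffer \cite{CMP} proved that the Douglas-Rachford splitting (DRS) algorithm, applied to a nonconvex control problem on a finite tree, has strong cluster points, and that these are stationary. They stack the scenarios into one finite-dimensional state and obtain compactness from regularity in time. We ask what becomes of their theorem when the algorithm is run on the distribution itself.

After fixing the notations, we state the control problem in Subsection~\ref{subsec:problem} and the algorithm in Subsection~\ref{subsec:drs}, each with the related literature. The answer is described in Subsection~\ref{subsec:contrib}.

\subsection{Notations}

The Euclidean norm is written $|\cdot|$. For a set $E$, the function $\mathbf 1_E$ equals $1$ on $E$ and $0$ elsewhere, while $\iota_E$ equals $0$ on $E$ and $+\infty$ elsewhere. The distance to the empty set is $+\infty$.

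\paragraph*{Scenarios}
We fix times $0=\tau_0<\dots<\tau_J=T$ and call $I_j:=(\tau_j,\tau_{j+1})$ the $j$-th \emph{stage}. A \emph{scenario} is a point $\xi=(\xi_1,\dots,\xi_{J-1})$ of a product $\Xi=\Xi_1\times\dots\times\Xi_{J-1}$ of Polish spaces. An empty product is a single point. The \emph{scenario law} $P$ is any Borel probability measure on $\Xi$. It is \emph{purely atomic} if it is carried by a countable set. We write $\E_j$ for the conditional expectation given $(\xi_1,\dots,\xi_j)$, so that $\E_0=\E$.

\paragraph*{Controls}
Let $\cH_0:=L^2(0,T;\R^m)$, with norm $\norm{\cdot}_2$, and $\cH:=L^2(\Xi,P;\cH_0)$, with norm $\norm{\cdot}$. A control $u\in\cH$ is \emph{non-anticipative} if, for each $j$, its restriction $u|_{I_j}$ is a function of $(\xi_1,\dots,\xi_j)$. Such controls form a closed subspace $\mathcal N$. For $u\in\mathcal N$, the \emph{first-stage decision} $u|_{I_0}$ is deterministic.

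\paragraph*{Stationarity}
The subdifferential and the conjugate of a convex function $h$ are denoted by $\partial h$ and $h^*$. For a general function $\phi$, finite at $u$, the set $\hat\partial\phi(u)$ consists of all $r$ such that $\phi(u')\ge\phi(u)+\sclr{r,u'-u}+o(\norm{u'-u})$. The point $u$ is \emph{stationary} if $0\in\hat\partial\phi(u)$. We call $(u^k)$ a \emph{Palais-Smale sequence at level} $\phi^*\in\R$ if
\[
\dist\big(0,\hat\partial\phi(u^k)\big)\to0\quad\text{and}\quad\phi(u^k)\to\phi^*.
\]

\subsection{Stochastic optimal control with a general scenario law}
\label{subsec:problem}

\paragraph*{Problem formulation}
For $u\in\cH_0$ and $\xi\in\Xi$, the state $x[u]$ solves
\[
\dot x(t)=f(t,x(t),u(t),\xi):=f_0(t,x(t),\xi)+f_1(t,x(t),\xi)u(t),\qquad x(0)=x_0\in\R^n,
\]
and the cost of the scenario is
\[
\Phi(u,\xi):=\int_0^T\ell_0(u(t))+\ell_1(t,x[u](t),\xi)\dd t+g(x[u](T),\xi).
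\]

\begin{problem}
\label{pb:main}
Given $\psi_0,\dots,\psi_{J-1}\colon\R^m\to\R\cup\{+\infty\}$, minimize $\phi:=\phi_1+\phi_2$ over $\cH$, where
\[
\phi_1(u):=\E\big[\Phi(u(\xi),\xi)\big],\qquad
\phi_2(u):=\iota_{\mathcal N}(u)+\E\sum_{j=0}^{J-1}\int_{I_j}\psi_j(u(t))\dd t.
\]
\end{problem}

We denote by $\cS$ the set of stationary points of $\phi$, and by $\cS(\phi^*)$ the set of those whose cost is $\phi^*$. The hypotheses are listed in Assumption~\ref{ass:main}. They are essentially those of \cite{CMP}, taken uniformly in the scenario, together with the requirement that the data of a stage be known during that stage.

\paragraph*{Limits of almost stationary controls}
For nonconvex two-stage programs with a general law, Ralph and Xu \cite{RalphXu} studied the limits of first-stage stationary points of sample average approximations by means of set-valued expectations. The classical tools for such limits are Aumann's integral \cite{Aumann} and Fatou's lemma in several dimensions \cite{Schmeidler,Artstein}. Set-valued integration has also been combined with backward induction in the theory of dynamic games \cite{HeSun}.

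Fatou's lemma produces one limit object, assembled from pointwise cluster points, which has the correct expectation. This object may be far from every member of the sequence. The closest precedent that we know for a statement of proximity is Samet's theorem \cite{Samet} that an atomless vector measure is an open map onto its range.

\subsection{The Douglas-Rachford splitting method}
\label{subsec:drs}

Let $\prox{\gamma\varphi}(u)$ denote the minimizer of $\varphi+\frac1{2\gamma}\norm{\cdot-u}^2$. It will be unique whenever we use it. The DRS algorithm with stepsize $\gamma>0$ reads
\begin{equation}
\label{eq:DRS}
v^k=\prox{\gamma\phi_1}(u^k),\qquad w^k=\prox{\gamma\phi_2}(2v^k-u^k),\qquad u^{k+1}=u^k+w^k-v^k.
\end{equation}
The first step solves one deterministic problem per scenario and the second one restores feasibility. This is a form of the progressive hedging method of Rockafellar and Wets \cite{RW}. For convex problems with a primal-dual solution, $(v^k)$ converges weakly to a minimizer \cite{LM,Svaiter}, although the algorithm need not converge strongly \cite{BC,BLW}.

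\paragraph*{The nonconvex case}
In finite dimension, Li and Pong \cite{LiPong} and Themelis and Patrinos \cite{TP} proved that cluster points are stationary for small stepsizes, and that bounded sequences converge when the data are semialgebraic. In a Hilbert space, their descent argument only shows that $(w^k)$ is a Palais-Smale sequence. The usual way to conclude is a compactness property; see \cite{CDZ} for a condition of Palais-Smale type in optimal control. On finite trees, compactness is provided by \cite[Theorem~4.9]{CMP}.

Gradient trajectories of $C^\infty$ functions need not converge, even in the plane \cite{PalisdeMelo}. Park and Pego \cite{ParkPego} showed that a nonlocal gradient flow with a polynomial energy can also fail to converge, when infinitely many particles are coupled through their mean. Our counterexample borrows from them the idea of particles that leave an unstable equilibrium later and later. It needs a further mechanism, because we have to exclude the convergence of every subsequence.

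\subsection{Contributions and main result}
\label{subsec:contrib}

\begin{enumerate}[label=\arabic*.]
\item For every scenario law and every small stepsize, we prove that $\phi(w^k)$ has a limit $\phi^*$ and that
\[
\dist\big(w^k,\cS(\phi^*)\big)\to0\quad\text{in the norm of }\cH.
\]
The first-stage decisions have strong cluster points, and each of them is the first-stage decision of a stationary control of cost $\phi^*$. This is our main result, Theorem~\ref{thm:main}. The same conclusions hold for every Palais-Smale sequence (Theorem~\ref{thm:PS}), whichever method has produced it.
\item We characterize the laws for which the iterates themselves always have strong cluster points. They do if $P$ is purely atomic. For any other $P$, we construct a problem with linear dynamics and polynomial costs for which $(w^k)$ is a minimizing sequence, has no strong cluster point, and converges weakly to a non-stationary control (Theorem~\ref{thm:counter}). One problem serves for all small stepsizes.
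\item We show that Theorem~\ref{thm:PS} becomes false if the dynamics are not adapted, or if information may arrive at a random time (Subsection~\ref{subsec:sharp}).
\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:background} contains the assumptions and the descent property of the algorithm. In Section~\ref{sec:fibers} we introduce a substitute for compactness and prove that it is preserved by integration. Section~\ref{sec:control} applies this result one stage at a time and proves the main theorem. The counterexamples are in Section~\ref{sec:examples}, and routine proofs are in the appendix.

\section{DRS with a general scenario law}
\label{sec:background}

This section adapts known arguments from \cite{TP,CMP}. The only change is that the iterates are bounded scenario by scenario.

\subsection{Assumptions and optimality conditions}

\begin{assump}
\label{ass:main}
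\begin{enumerate}
\item Convexity: $\ell_0$ is $\alpha$-strongly convex, with $\alpha>0$, and has a Lipschitz gradient. Each $\psi_j$ is proper, convex and lower semicontinuous, and its domain lies in a closed ball $B\subset\R^m$ centered at $0$.
\item Regularity: $f_0$, $f_1$, $\ell_1$ and $g$ are Borel, and differentiable in $x$. For $x$ in any bounded set, these functions and their $x$-derivatives are bounded and Lipschitz in $x$, uniformly in $(t,\xi)$.
\item Growth: $\ell_1$ and $g$ are bounded below, and $|f_0|+|f_1|\le K(1+|x|)$ for some $K$.
\item Adaptedness: for $t\in I_j$, the functions $f_0$, $f_1$ and $\ell_1$ depend on $\xi$ only through $(\xi_1,\dots,\xi_j)$.
\end{enumerate}
\end{assump}

This assumption is in force in Sections~\ref{sec:background} and~\ref{sec:control}. Item (iv) is no restriction on a finite tree, because the stacked problem of \cite{CMP} is deterministic.

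In each scenario, the costate $p[u]$ solves
\begin{equation}
\label{eq:costate}
-\dot p=\nabla_x\ell_1(t,x[u],\xi)+{\rm D}_xf(t,x[u],u,\xi)^\top p,\qquad p(T)=\nabla_xg(x[u](T),\xi).
\end{equation}

\begin{lemm}[{Adapted from \cite[Lemmas 4.1 and 4.2]{CMP}}]
\label{lem:gronwall}
The function $\Phi(\cdot,\xi)$ is differentiable, with
$\nabla\Phi(u,\xi)=\nabla\ell_0(u)+f_1(\cdot,x[u],\xi)^\top p[u]$.
On bounded subsets of $\cH_0$, the maps $u\mapsto(x[u],p[u])\in C([0,T];\R^{2n})$, $\Phi(\cdot,\xi)$ and $\nabla\Phi(\cdot,\xi)$ are bounded and Lipschitz, uniformly in $\xi$.
\end{lemm}

\begin{proof}
See Appendix~\ref{app:gronwall}.
\end{proof}

Let $\cA$ be the set of non-anticipative controls with values in $B$. It contains $\dom\phi_2$. For $u\in\cA$, the paths $x[u]$ and $p[u]$ are Lipschitz in time, uniformly in $u$ and $\xi$. We set $G(u)(\xi):=\nabla\Phi(u(\xi),\xi)$ and
\[
h_j:=\ell_0+\psi_j,\qquad y[u](t):=-\E_j\big[f_1(t,x[u](t),\xi)^\top p[u](t)\big]\quad(t\in I_j).
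\]
By adaptedness, $y[u](t)=-f_1(t,x[u](t),\xi)^\top\E_jp[u](t)$ for $u\in\cA$.

\begin{lemm}
\label{lem:subdiff}
For $u\in\cH$ and $t\in I_j$, we have $\prox{\gamma\phi_2}(u)(t)=\prox{\gamma\psi_j}(\E_ju(t))$. For $u\in\dom\phi_2$, we have $\hat\partial\phi(u)=G(u)+\partial\phi_2(u)$, and $r\in\cH$ belongs to this set if and only if
\[
y[u](t)+\E_jr(t)\in\partial h_j(u(t))\quad\text{a.s., for all $j$ and a.e.\ $t\in I_j$.}
\]
These statements do not require adaptedness.
\end{lemm}

\begin{proof}
See Appendix~\ref{app:subdiff}.
\end{proof}

\subsection{The descent property}

\begin{prop}[{Adapted from \cite[Section 4]{TP} and \cite[Lemma 3.2]{CMP}}]
\label{prop:descent}
Let $u^0\in L^\infty(\Xi,P;\cH_0)$. There is $\gamma_0>0$ such that, for $\gamma\in(0,\gamma_0]$, the iterates \eqref{eq:DRS} are uniquely defined, $\sum_k\norm{w^k-v^k}^2<\infty$, and $(w^k)$ is a Palais-Smale sequence at some level $\phi^*$.
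\end{prop}

\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

\section{Maps with stable fibers}
\label{sec:fibers}

The measurable selections of a compact set need not form a compact set. In this section we isolate a consequence of compactness which does pass to selections.

\subsection{Definition and tools}

\begin{definition}
Let $X$ be a pseudometric space. A map $z\colon X\to\R^q$ has \emph{stable fibers} if, for every sequence $(s^k)$ in $X$ and every $\bar z\in\R^q$,
\[
z(s^k)\to\bar z\quad\Longrightarrow\quad\dist\big(s^k,z^{-1}(\bar z)\big)\to0.
\]
\end{definition}

The conclusion includes the fact that $z^{-1}(\bar z)$ is non-empty. Any continuous map on a compact space has stable fibers.

In the rest of the section, $\Omega$ and $Y$ are Polish spaces and $\mu$ is a finite Borel measure on $\Omega$. For a Borel set $X\subset\Omega\times Y$, we put $X_\omega:=\{s\mid(\omega,s)\in X\}$. A \emph{selection} of $X$ is a Borel map $\sigma\colon\Omega\to Y$ with $\sigma(\omega)\in X_\omega$ a.e. We use two classical results.

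\begin{prop}[Lyapunov \cite{Lyapunov}]
\label{prop:lyapunov}
If $\mu$ is atomless, $\varphi\in L^1(\mu;\R^q)$ and $\theta\in[0,1]$, there is a Borel set $E$ with $\mu(E)=\theta\mu(\Omega)$ and $\int_E\varphi\dd\mu=\theta\int_\Omega\varphi\dd\mu$.
\end{prop}

\begin{prop}[{Measurable selection, \cite[Propositions 7.47 and 7.50]{BS}}]
\label{prop:selection}
Let $X\subset\Omega\times Y$ be Borel, with $X_\omega\neq\emptyset$ a.e., and let $c\colon X\to\R$ be bounded and Borel. Then $c^*(\omega):=\inf_{s\in X_\omega}c(\omega,s)$ agrees a.e.\ with a Borel function. For each $\eps>0$, some selection $\sigma$ satisfies $c(\omega,\sigma(\omega))\le c^*(\omega)+\eps$ a.e.
\end{prop}

\subsection{Integration preserves stable fibers}

The proof below descends through the faces of a convex set, a classical device in the theory of set-valued integrals (see \cite{Olech}). When each $X_\omega$ has two points and $\mu$ is atomless, the statement is a counterpart of Samet's theorem \cite{Samet}, which concerns the lower semicontinuity of the fibers. For our induction it is essential that the sets $X_\omega$ are not assumed to be compact.

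\begin{theo}
\label{thm:fibers}
Let $X\subset\Omega\times Y$ be Borel. Let $(\omega,s,s')\mapsto d_\omega(s,s')$ and $(\omega,s)\mapsto z_\omega(s)\in\R^q$ be bounded Borel maps. Suppose that each $d_\omega$ is a pseudometric on $Y$ and that $z_\omega$ is Lipschitz for $d_\omega$, uniformly in $\omega$. If $z_\omega$ has stable fibers on $(X_\omega,d_\omega)$ for a.e.\ $\omega$, then
\[
Z(\sigma):=\int z_\omega(\sigma(\omega))\dd\mu
\]
has stable fibers on the set of selections of $X$, endowed with $\mathbf d(\sigma,\sigma'):=\int d_\omega(\sigma(\omega),\sigma'(\omega))\dd\mu$.
\end{theo}

\begin{proof}
Let $\sigma^k$ be selections with $Z(\sigma^k)\to\bar z$. We look for selections $\bar\sigma^k$ with $Z(\bar\sigma^k)=\bar z$ and $\mathbf d(\sigma^k,\bar\sigma^k)\to0$. It suffices to find them along a subsequence, since the argument applies to every subsequence.

Suppose first that $\mu$ is atomless. Given selections $\sigma,\sigma'$ and $\theta\in[0,1]$, apply Proposition~\ref{prop:lyapunov} to $z_\omega(\sigma'(\omega))-z_\omega(\sigma(\omega))$. The selection $\sigma_\theta$ equal to $\sigma'$ on $E$ and to $\sigma$ elsewhere satisfies
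\begin{equation}
\label{eq:paste}
Z(\sigma_\theta)=(1-\theta)Z(\sigma)+\theta Z(\sigma'),\qquad\mathbf d(\sigma,\sigma_\theta)\le\theta\,\mu(\Omega)\sup d.
\end{equation}
Hence the range $\mathcal R$ of $Z$ is convex. We argue by induction on its dimension.

\medskip\noindent\textit{Step 1: $\bar z$ is in the relative interior of $\mathcal R$.}
This case includes that of dimension zero. Let $\mathcal R$ contain the closed relative ball of radius $r>0$ around $\bar z$, and let $\eps_k:=|Z(\sigma^k)-\bar z|$. If $\eps_k=0$, we keep $\sigma^k$. Otherwise, there is a selection $\sigma'$ with $Z(\sigma')=\bar z-r(Z(\sigma^k)-\bar z)/\eps_k$. Then \eqref{eq:paste}, with $\sigma=\sigma^k$ and $\theta=\eps_k/(\eps_k+r)\to0$, provides $\bar\sigma^k$.

\medskip\noindent\textit{Step 2: $\bar z$ is on the relative boundary of $\mathcal R$.}
There is a linear form $\lambda$, non-constant on $\mathcal R$, with $\sup_{\mathcal R}\lambda=\lambda(\bar z)$. Let $M(\omega)$ be a Borel version of $\sup_{X_\omega}\lambda\circ z_\omega$. Proposition~\ref{prop:selection} gives $\int M\dd\mu=\lambda(\bar z)$. The non-negative functions $M(\omega)-\lambda(z_\omega(\sigma^k(\omega)))$ therefore tend to $0$ in $L^1$, and a.e.\ after extraction. Define
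\[
X':=\{(\omega,s)\in X\mid\lambda(z_\omega(s))=M(\omega)\}.
\]
For a.e.\ $\omega$, the sequence $z_\omega(\sigma^k(\omega))$ is bounded, and the fiber of each of its cluster points is contained in $X'_\omega$. Since $z_\omega$ has stable fibers, $\dist(\sigma^k(\omega),X'_\omega)\to0$. In particular $X'_\omega\ne\emptyset$.

Proposition~\ref{prop:selection} and dominated convergence yield selections $\tilde\sigma^k$ of $X'$ with $\mathbf d(\sigma^k,\tilde\sigma^k)\to0$. As $Z$ is Lipschitz, $Z(\tilde\sigma^k)\to\bar z$. The set $X'_\omega$ is a union of fibers, so $z_\omega$ has stable fibers on it. The range associated with $X'$ lies in $\mathcal R\cap\{\lambda=\lambda(\bar z)\}$ and thus has smaller dimension. The induction hypothesis, applied to $(\tilde\sigma^k)$, concludes the atomless case.

\medskip\noindent\textit{Step 3: general measures.}
The atoms of $\mu$ are countably many points $\omega_i$. By a diagonal extraction, $z_{\omega_i}(\sigma^k(\omega_i))\to\bar z_i$ for each $i$. Choose $\bar\sigma^k(\omega_i)$ in the fiber of $\bar z_i$, at a distance from $\sigma^k(\omega_i)$ which tends to $0$. The integrals of $z_\omega(\sigma^k(\omega))$ over the complement of the atoms converge to $\bar z-\sum_i\mu(\{\omega_i\})\bar z_i$, and the atomless case defines $\bar\sigma^k$ there. Then $Z(\bar\sigma^k)=\bar z$, and $\mathbf d(\sigma^k,\bar\sigma^k)\to0$ by dominated convergence.
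\end{proof}

\section{Application to the optimal control problem}
\label{sec:control}

The optimality condition of the first stage depends on the later stages only through the vector $\E p(\tau_1)\in\R^n$. We may thus modify the later controls as we like, provided that this vector takes exactly the right value. Theorem~\ref{thm:fibers} shows that a small modification achieves this.

\subsection{A fixed-point form of stationarity}

Since $h_j$ is $\alpha$-strongly convex, $\nabla h_j^*=(\partial h_j)^{-1}$ is $\alpha^{-1}$-Lipschitz on $\R^m$. Its values lie in $B$. For $u\in\cA$, we define $\cT(u)\in\cA$ and the residual by
\[
\cT(u)(t):=\nabla h_j^*(y[u](t))\quad(t\in I_j),\qquad\res(u):=\norm{u-\cT(u)}.
\]
The function $\phi_2$ may be discontinuous, so we also introduce
\[
\hat\phi(u):=\E\Big[\sum_{j=0}^{J-1}\int_{I_j}h_j(\cT(u)(t))+\ell_1(t,x[u](t),\xi)\dd t+g(x[u](T),\xi)\Big],
\]
and we set $z(u):=\big(\E p[u](0),\hat\phi(u)\big)\in\R^{n+1}$.

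\begin{lemm}
\label{lem:fixed}
The maps $\res$ and $z$ are bounded and Lipschitz on $\cA$. The constants depend only on $T$, $x_0$, $\ell_0$, the $\psi_j$ and the bounds in Assumption~\ref{ass:main}. There is $C$ such that
\[
\res(u)\le\norm r/\alpha\quad\text{and}\quad|\phi(u)-\hat\phi(u)|\le C(1+\norm r)\norm r\qquad\text{whenever }r\in\hat\partial\phi(u).
\]
Finally, $\cS=\{u\in\cA\mid\res(u)=0\}$, and $\hat\phi=\phi$ on $\cS$.
\end{lemm}

\begin{proof}
By Lemma~\ref{lem:gronwall}, $y[u]$ is uniformly bounded and $u\mapsto y[u]$ is Lipschitz from $\cA$ to $\cH$. The function $h_j(\nabla h_j^*(y))=\sclr{y,\nabla h_j^*(y)}-h_j^*(y)$ is Lipschitz on bounded sets. This proves the first claim. If $r\in\hat\partial\phi(u)$, Lemma~\ref{lem:subdiff} gives $u=\nabla h_j^*(y[u]+\E_jr)$ on $I_j$, whence the bound on $\res(u)$. The subgradient inequalities at $u$ and at $\cT(u)$ give
\[
|h_j(u)-h_j(\cT(u))|\le(|y[u]|+|\E_jr|)\,|u-\cT(u)|,
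\]
and the second bound follows by integration. Conversely, if $u=\cT(u)$, then $u\in\dom\phi_2$, and $u$ is stationary by Lemma~\ref{lem:subdiff}.
\end{proof}

\subsection{Correction of almost stationary controls}

The controls used after $\tau_1$ belong to spaces that vary with $\xi_1$. The next lemma parametrizes all these spaces by a single one. Let $J\geq2$ and $\Xi':=\Xi_2\times\dots\times\Xi_{J-1}$.

\begin{lemm}
\label{lem:coding}
There are a Polish space $Y$ and a Borel map $(s,\xi')\in Y\times\Xi'\mapsto u_s(\xi')\in L^2(\tau_1,T;B)$ with the following properties. Each $u_s$ is non-anticipative, that is, $u_s|_{I_j}$ depends only on $(\xi_2,\dots,\xi_j)$. For any Borel probability measure on $\Xi'$, every non-anticipative control with values in $B$ is a.s.\ equal to some $u_s$.
\end{lemm}

\begin{proof}
See Appendix~\ref{app:coding}.
\end{proof}

\begin{prop}
\label{prop:correction}
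Let $u^k\in\cA$ satisfy $\res(u^k)\to0$. Along a subsequence, there are $\bar u^k\in\cS$ such that $\norm{u^k-\bar u^k}\to0$, and such that $\bar u^k|_{I_0}$ and $z(\bar u^k)$ do not depend on $k$.
\end{prop}

\begin{proof}
We prove the statement for all problems satisfying Assumption~\ref{ass:main}, by induction on $J$.

\medskip\noindent\textit{Step 1: freezing the first stage.}
On $I_0$, the functions $x[u^k]$ and $\E p[u^k]$ are deterministic, bounded and equi-Lipschitz. By the Arzel\`a-Ascoli theorem they converge uniformly along a subsequence. Then $\cT(u^k)|_{I_0}$ converges in $L^2$ to some $a$, and so does $u^k|_{I_0}$. Since $\res$ is Lipschitz, we may replace $u^k|_{I_0}$ by $a$ for all $k$. If $J=1$, then $\res(a)=0$ and the proof is complete. From now on $J\ge2$. All the controls below equal $a$ on $I_0$, so they lead to the same deterministic state $x_1$ at time $\tau_1$.

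\medskip\noindent\textit{Step 2: the subproblems.}
Let $\mu$ be the law of $\xi_1$ on $\Omega:=\Xi_1$. Fix Borel kernels for the law of $\xi_{j+1}$ given $(\xi_1,\dots,\xi_j)$, and use them to compute all conditional expectations. For $\omega\in\Omega$, consider the problem on $(\tau_1,T)$ with initial state $x_1$, with $\xi_1=\omega$, and with the conditional law on $\Xi'$. It has $J-1$ stages and satisfies Assumption~\ref{ass:main} with the same constants. We mark its objects with the index $\omega$, and we write $u_\omega$ for the control induced by $u$.

The induction hypothesis, applied to arbitrary subsequences, has two consequences:
\begin{enumerate}[label=(\alph*)]
\item if $\res_\omega$ tends to $0$ along a sequence in $\cA_\omega$, so does the distance to $\cS_\omega$;
\item $z_\omega$ has stable fibers on $\cS_\omega$.
\end{enumerate}
For (b), note that if $z_\omega$ tends to $\bar z$ along the given sequence, then its constant value on the corrected sequence is $\bar z$, because $z_\omega$ is Lipschitz.

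Put $Z(u):=\int z_\omega(u_\omega)\dd\mu$. The first component of $Z(u)$ is $\E p[u](\tau_1)$. On $I_0$, equation \eqref{eq:costate} is affine, and its coefficients are deterministic and fixed. Hence $\E p[u]|_{I_0}$ is an affine function of $\E p[u](\tau_1)$. It follows that $\cT(u)|_{I_0}=\Psi(Z(u))$ for a continuous map $\Psi\colon\R^{n+1}\to L^2(I_0;\R^m)$, that $z(u)$ is a function of $Z(u)$, and that
\begin{equation}
\label{eq:split}
\res(u)^2=\norm{a-\Psi(Z(u))}_{L^2(I_0)}^2+\int\res_\omega(u_\omega)^2\dd\mu.
\end{equation}
After extraction, $Z(u^k)\to\bar Z$ and $\res_\omega(u^k_\omega)\to0$ for a.e.\ $\omega$. By \eqref{eq:split}, $\Psi(\bar Z)=a$.

\medskip\noindent\textit{Step 3: correction of the later stages.}
With the notation of Lemma~\ref{lem:coding}, let
\[
X:=\{(\omega,s)\mid\res_\omega(u_s)=0\},\qquad d_\omega(s,s'):=\norm{u_s-u_{s'}}_\omega.
\]
States and costates are Borel functions of the control and the scenario, and integration against a Borel kernel preserves Borel measurability. Thus $X$, $d$ and $(\omega,s)\mapsto z_\omega(u_s)$ are Borel. The map $s\mapsto u_s$ sends $X_\omega$ onto $\cS_\omega$ and preserves distances. By (b) and Lemma~\ref{lem:fixed}, the hypotheses of Theorem~\ref{thm:fibers} hold. A selection $\sigma$ defines a control $u^\sigma\in\cA$, equal to $a$ on $I_0$ and to $u_{\sigma(\xi_1)}$ afterwards.

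By (a), $\dist(u^k_\omega,\cS_\omega)\to0$ a.e. Apply Proposition~\ref{prop:selection} with $c(\omega,s)=\norm{u_s-u^k_\omega}_\omega$ and $\eps=1/k$. We obtain selections $\sigma^k$ with $\norm{u^k-u^{\sigma^k}}\to0$, and therefore $Z(u^{\sigma^k})\to\bar Z$. Theorem~\ref{thm:fibers} provides selections $\bar\sigma^k$ with $\mathbf d(\sigma^k,\bar\sigma^k)\to0$ such that $\bar u^k:=u^{\bar\sigma^k}$ satisfies $Z(\bar u^k)=\bar Z$. Since $d$ is bounded, $\norm{u^k-\bar u^k}\to0$. Both terms of \eqref{eq:split} vanish at $\bar u^k$, so $\bar u^k\in\cS$. Finally, $z(\bar u^k)$ is determined by $\bar Z$.
\end{proof}

\begin{theo}
\label{thm:PS}
Let Assumption~\ref{ass:main} hold and let $(u^k)$ be a Palais-Smale sequence at level $\phi^*$.
\begin{enumerate}
\item The set $\cS(\phi^*)$ is non-empty and $\dist(u^k,\cS(\phi^*))\to0$.
\item The sequence $(u^k|_{I_0})$ is relatively compact in $L^2(I_0;\R^m)$. Each of its cluster points is the first-stage decision of an element of $\cS(\phi^*)$.
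\item If $P$ is purely atomic, then $(u^k)$ is relatively compact in $\cH$ and its cluster points belong to $\cS(\phi^*)$.
\end{enumerate}
\end{theo}

\begin{proof}
By Lemma~\ref{lem:fixed}, $\res(u^k)\to0$ and $\hat\phi(u^k)\to\phi^*$. Apply Proposition~\ref{prop:correction} to an arbitrary subsequence. The constant value $\phi(\bar u^k)=\hat\phi(\bar u^k)$ equals $\phi^*$, because $\hat\phi$ is Lipschitz. This gives (i) and (ii).

Let $P$ be purely atomic. By the Arzel\`a-Ascoli theorem and a diagonal extraction, any subsequence has a further subsequence along which $x[u^k]$ and $\E_jp[u^k]$ converge uniformly on $I_j$, for each $j$ and each atom. By dominated convergence, $\cT(u^k)$ converges in $\cH$, and so does $u^k$. The limit lies in $\cS(\phi^*)$ by Lemma~\ref{lem:fixed}.
\end{proof}

\subsection{Convergence of the DRS method}

\begin{theo}
\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $P$ be any scenario law, and let $u^0\in L^\infty(\Xi,P;\cH_0)$. There is $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0]$, the iterates \eqref{eq:DRS} have the following properties.
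\begin{enumerate}
\item The costs $\phi(w^k)$ converge to some $\phi^*$, and there are stationary controls $\bar w^k$ with
\[
\phi(\bar w^k)=\phi^*\quad\text{and}\quad\norm{v^k-\bar w^k}+\norm{w^k-\bar w^k}\to0.
\]
\item The first-stage decisions $w^k|_{I_0}$ are relatively compact, and each of their cluster points extends to a stationary control of cost $\phi^*$.
\item If $P$ is purely atomic, then $(v^k)$ and $(w^k)$ have a common non-empty set of strong cluster points, contained in $\cS(\phi^*)$.
\end{enumerate}
\end{theo}

\begin{proof}
Combine Proposition~\ref{prop:descent} and Theorem~\ref{thm:PS}.
\end{proof}

\section{Counterexamples}
\label{sec:examples}

\subsection{Iterates without strong cluster points}

The next theorem is the converse of Theorem~\ref{thm:main}(iii). It also shows that the controls $\bar w^k$ must be allowed to depend on $k$, even along a subsequence.

\begin{theo}
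\label{thm:counter}
Suppose that $P$ is not purely atomic. There is an instance of Problem~\ref{pb:main} which satisfies Assumption~\ref{ass:main}, with $n=m=7$, dynamics $\dot x=f_1(t)u$, $\ell_0=\frac\alpha2|\cdot|^2$, $\ell_1=0$, $\psi_j=\iota_B$ and $g$ polynomial in $x$, such that the following holds for $u^0=0$ and every sufficiently small $\gamma$.
\begin{enumerate}
\item $\phi(w^k)\to\inf\phi$.
\item Neither $(v^k)$ nor $(w^k)$ has a strong cluster point.
\item Both sequences converge weakly to the same control, which is not stationary.
\end{enumerate}
\end{theo}

The example has a first-stage variable $a$ and last-stage variables $b,c,d$. The variable $c$ leaves an unstable equilibrium at a time which depends on the scenario. This makes $a$ describe slow loops as it tends to $0$. The variable $b$ stays near the unit circle and follows the square root of a complex quantity driven by $a$. Each loop changes the sign of $b$ on a different set of scenarios, which creates finer and finer oscillations. The variable $d$ only serves to make the weak limit non-stationary.

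\paragraph*{The loops}
Enumerate the dyadic numbers of $(0,1)$ by $q_{2^j+l}:=(2l+1)2^{-j-1}$, for $j\ge0$ and $0\le l<2^j$. Define $Q\colon[0,\infty)\to\mathbb C$ by
\[
Q(s):=1+\tfrac12q_N+\big(1-\tfrac12q_N\big)e^{2\pi is}\qquad(s\in[N-1,N],\ N\ge1).
\]
This curve is $2\pi$-Lipschitz, equals $2$ at the integers, and runs through the circles with diameters $[q_N,2]$. For $\eta\in(0,1)$, the $N$-th circle winds around $\eta$ exactly when $q_N<\eta$, and
\begin{equation}
\label{eq:gap}
|Q(s)-\eta|\ge|q_N-\eta|\qquad(s\in[N-1,N]).
\end{equation}
For non-dyadic $\eta$, let $\Theta(\cdot,\eta)$ be the continuous argument of $Q(\cdot)-\eta$ with $\Theta(0,\eta)=0$.

\begin{lemm}
\label{lem:mixing}
As $s\to\infty$, $e^{i\Theta(s,\cdot)/2}$ converges weakly to $0$ in $L^2(0,1)$.
\end{lemm}

\begin{proof}
For $s\in[N-1,N]$, write $e^{i\Theta(s,\eta)/2}=\varsigma_N(\eta)e^{i\Delta(\eta)/2}$, where
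\[
\varsigma_N(\eta):=(-1)^{\#\{l<N\,\mid\,q_l<\eta\}},\qquad\Delta(\eta):=\Theta(s,\eta)-\Theta(N-1,\eta).
\]
On each of $(0,q_N)$ and $(q_N,1)$, the function $\Delta$ extends to a continuous argument of $Q(s)-\eta$. This point moves along a segment, so the variation of $\Delta$ on each interval is at most $\pi$. Hence $e^{i\Delta/2}$ has total variation at most $\pi+2$.

If $N=2^j+l$ with $0\le l<2^j$, the points $q_1,\dots,q_{N-1}$ cut $(0,1)$ into $2l$ intervals of length $2^{-j-1}$, followed by intervals of length $2^{-j}$. The sign $\varsigma_N$ alternates on them, so $|\int_0^t\varsigma_N|\le2^{-j}\le2/N$ for all $t$. Integration by parts gives $\int_0^te^{i\Theta(s,\eta)/2}\dd\eta=O(1/N)$. The lemma follows by density of the step functions.
\end{proof}

\paragraph*{The cost}
Let $D\subset\Xi$ be the complement of the atoms, so that $P(D)>0$ and $J\geq2$. Choose a Borel function $\eta\colon\Xi\to(0,1)$ which is uniformly distributed under $P(\cdot\mid D)$. We write the points of $\R^7$ as $V=(a,b,c,d)$, with $a=(a',a'')\in\R\times\mathbb C$, $b\in\mathbb C$ and $c,d\in\R$. Put
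\[
A(c):=(1-c^2)^2,\qquad R(b):=|b|^2-1,\qquad\zeta(a):=\tfrac14\mathbf 1_D\,(a')^2(a''-\eta a'),
\]
\[
\nu(a,b):=\nabla_a\Big[\tfrac12\re\big(\overline{\zeta(a)}\,b^2\big)-|\zeta(a)|^2\Big].
\]
We have $|\zeta(a)|\le\frac12|a|^3$. On $\mathcal K:=\{|a|,|b|,|c|,|d|\le2\}$ we have $|\nu|\le C_1|a|^2$, for an absolute constant $C_1\ge1$. Let $\delta:=1/(20C_1)$.

The curve $\Gamma(\eps):=\eps\,\big(1,Q(\log(1/\eps))\big)$, with $\Gamma(0)=0$, is Lipschitz on $[0,1]$. Let $\rho:=\kappa\mathbf 1_D\dot\Gamma(\eta)$, where $\kappa>0$ is small enough that $|\rho|\le\delta$. With $\beta:=\kappa P(D)$, we have
\begin{equation}
\label{eq:rho}
\E\big[\rho\mathbf 1_{\{\eta<\eps\}}\big]=\beta\,\Gamma(\eps).
\end{equation}
Consider the following polynomial in $V$, whose coefficients are bounded functions of $\xi$:
\[
F:=\tfrac12|a|^2+\big(1-\sclr{\rho,a}+A\big)A+\tfrac14R^2+\tfrac12(d-R)^2-\tfrac12\re(\bar\zeta b^2)+|\zeta|^2.
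\]
Since $|a|A\le\frac14|a|^2+A^2$, we have
\[
F\ge\tfrac14|a|^2+A+\tfrac12(d-R)^2+\Big[\tfrac14R^2-\tfrac12|\zeta|(1+R)+|\zeta|^2\Big].
\]
The bracket is at least $\frac18(R^2-1)$. Hence $F\ge\alpha|V|^2-C$ for some constants $\alpha,C>0$. The bracket is also at least $\frac34|\zeta|^2-\frac12|\zeta|\ge-\min(\frac1{12},\frac14|a|^3)\ge-\frac14|a|^2$. Hence $F\ge0$.

\paragraph*{The control problem}
Let $f_1$ be $|I_0|^{-1/2}$ times the projection onto the $a$-coordinates on $I_0$, let it be $|I_{J-1}|^{-1/2}$ times the projection onto the other coordinates on $I_{J-1}$, and let it vanish elsewhere. With $x_0=0$, the linear map $\Lambda u:=x[u](T)$ satisfies $\Lambda\Lambda^*={\rm Id}$. Set
\[
c_*:=\exp(-e^{1/\eta}),\qquad V_*:=(0,1,c_*,0),\qquad g(x,\xi):=F(x+V_*)-\tfrac\alpha2|x|^2.
\]
Let the ball $B$ contain in its interior the values of $\Lambda^*V$ for all $|V|\le14$. The function $g$ is bounded below, Assumption~\ref{ass:main} holds, and
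\[
\Phi(u,\xi)=F(\Lambda u+V_*)+\tfrac\alpha2\norm{u-\Lambda^*\Lambda u}_2^2\ge0.
\]
Let $\Pi(a,b,c,d):=(\E a,b,c,d)$ and consider the recursion
\begin{equation}
\label{eq:reduced}
U_0=V_*,\qquad V_k=\prox{\gamma F}(U_k),\qquad W_k=\Pi(2V_k-U_k),\qquad U_{k+1}=U_k+W_k-V_k.
\end{equation}
As long as $U_k,V_k\in\mathcal K$, we have $|W_k-V_*|\le14$, so the constraint $B$ is inactive. By Lemma~\ref{lem:subdiff}, the iterates $u^k,v^k,w^k$ are then the images of $U_k,V_k,W_k$ under the isometry $V\mapsto\Lambda^*(V-V_*)$.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Write $V_k=(a_k,b_k,c_k,d_k)$ and $V_{-1}:=V_*$. Let $R_k,\zeta_k,\nu_k$ be the values of $R,\zeta,\nu$ at $V_k$. For $k\geq0$, set
\[
r_k:=\rho A(c_k),\qquad y_k:=r_k+\nu_k,\qquad\mu_k:=1-\sclr{\rho,a_k}+2A(c_k),
\]
and let $y_{-1}:=0$. In this proof a hat denotes the mean of a random vector and a tilde denotes the centered vector.

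We have $\nabla_aF(V_k)=a_k-y_k$ and $U_k=V_k+\gamma\nabla F(V_k)$. By \eqref{eq:reduced},
\[
U_k=\big(\hat a_{k-1}+\gamma(\tilde a_{k-1}-\tilde y_{k-1}),\,b_{k-1},\,c_{k-1},\,d_{k-1}\big).
\]
Comparing the two expressions of $U_k$ gives
\begin{align}
(1+\gamma)\hat a_k&=\hat a_{k-1}+\gamma\hat y_k,\label{eq:mean}\\
(1+\gamma)\tilde a_k&=\gamma\tilde a_{k-1}+\gamma(\tilde y_k-\tilde y_{k-1}),\label{eq:fluct}\\
b_{k-1}&=\big(1+\gamma(3R_k-2d_k)\big)b_k-\gamma\zeta_k\bar b_k,\label{eq:b}\\
c_{k-1}&=c_k\big(1-4\gamma\mu_k(1-c_k^2)\big),\label{eq:c}\\
(1+\gamma)d_k&=d_{k-1}+\gamma R_k.\label{eq:d}
\end{align}
Equation \eqref{eq:c} can also be written
\begin{equation}
\label{eq:c2}
1-c_{k-1}=(1-c_k)\big(1+4\gamma\mu_kc_k(1+c_k)\big).
\end{equation}

\medskip\noindent\textit{Step 1: invariant bounds.}
Since $F\geq 0$, we have $|\prox{\gamma F}(U)-U|^2\le2\gamma F(U)$. We take $\gamma$ small enough that this displacement is at most $\delta/4$ on $\mathcal K$. We claim that $U_k,V_k\in\mathcal K$ for all $k\geq0$, and that
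\begin{equation}
\label{eq:invariant}
|\hat a_k|\le2\delta,\quad|a_k|\le3\delta,\quad\gamma|a_k-y_k|\le\tfrac\delta4,\quad0<c_k<1,\quad|R_k|\le\tfrac12,\quad|d_k|\le\tfrac12.
\end{equation}
These bounds hold at the index $-1$. Suppose that they hold at $k-1$. The first component of $U_k$ is within $\delta/2$ of $\hat a_{k-1}$. So $U_k\in\mathcal K$ and $|V_k-U_k|\le\delta/4$. This gives $V_k\in\mathcal K$ and the second and third bounds.

For small $\gamma$, the last factors in \eqref{eq:c} and \eqref{eq:c2} and the coefficient of $b_k$ in \eqref{eq:b} are positive on $\mathcal K$. Thus $0<c_k<1$, and
\begin{equation}
\label{eq:small}
\tfrac12\le\mu_k\le4,\qquad|\zeta_k|\le\tfrac14,\qquad|\nu_k|\le C_1|a_k|^2\le\tfrac14|a_k|.
\end{equation}
Hence $|y_k|\le2\delta$, and \eqref{eq:mean} gives the first bound. If $R_k>\frac12$, then $d_k\le R_k$ by \eqref{eq:d}, and \eqref{eq:b} gives $|b_{k-1}|\ge(1+\gamma/4)|b_k|$. This contradicts $R_{k-1}\le\frac12$. If $R_k<-\frac12$, then $d_k\ge R_k$ and $|b_{k-1}|\le(1-\gamma/4)|b_k|$, which contradicts $R_{k-1}\geq-\frac12$. So $|R_k|\le\frac12$, and $|d_k|\le\frac12$ by \eqref{eq:d}.

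We now fix such a stepsize, with $\gamma\le\min(\gamma_0,1/32)$. Implicit constants may depend on it.

\medskip\noindent\textit{Step 2: the variable $c$.}
For $k\ge3$, let $\eps_k:=1/\log k$. By \eqref{eq:c}, $c_k\le2c_{k-1}$. By \eqref{eq:c} and \eqref{eq:c2}, each step multiplies $c/(1-c)$ by at least $1+4\gamma\mu_k(1+c_k)\ge e^\gamma$. Therefore
\[
c_k\le\exp(k+1-e^{1/\eta}),\qquad1-c_k\le\exp(e^{1/\eta}-\gamma k).
\]
In each scenario, $c_k\to1$ and $r_k\to0$ exponentially fast. Moreover, $A(c_k)=\mathbf 1_{\{\eta<\eps_k\}}+O(e^{-\gamma k/2})$ uniformly outside the event $\{\gamma k/2<e^{1/\eta}<2k+1\}$. The intersection of this event with $D$ has probability $O(\eps_k^2)$. With \eqref{eq:rho}, we obtain
\begin{equation}
\label{eq:r}
\hat r_k=\beta\Gamma(\eps_k)+O(\eps_k^2),\qquad\norm{r_k-r_{k-1}}_{L^2(P)}=O(\eps_k).
\end{equation}

\medskip\noindent\textit{Step 3: the variable $a$.}
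We use the following fact three times. If $0\le t_k\le\theta t_{k-1}+O(\eps_k^l)$ with $0<\theta<1$, then $t_k=O(\eps_k^l)$. It is obtained by dividing by $\eps_k^l$, since $\eps_{k-1}/\eps_k\to1$.

Let $S_k:=|\hat a_k|+\norm{\tilde a_k}_{L^2(P)}$. By \eqref{eq:small}, $\norm{\nu_k}_{L^2(P)}\le S_k/4$. Taking norms in \eqref{eq:mean} and \eqref{eq:fluct}, adding, and using \eqref{eq:r}, we get
\[
(1+\gamma)S_k\le S_{k-1}+\tfrac\gamma2S_k+\tfrac\gamma4S_{k-1}+O(\eps_k).
\]
Thus $S_k=O(\eps_k)$. It follows that $|\hat\nu_k|\le C_1S_k^2=O(\eps_k^2)$, and so $\hat y_k=\beta\Gamma(\eps_k)+O(\eps_k^2)$. Since $\Gamma(\eps_k)-\Gamma(\eps_{k-1})=O(\eps_k^2)$, equation \eqref{eq:mean} gives $\hat a_k=\beta\Gamma(\eps_k)+O(\eps_k^2)$.

Now fix a scenario, on which the constants may depend. We have
\[
|\nu_k|\le C_1|\hat a_k|^2+5\delta C_1|\tilde a_k|=\tfrac14|\tilde a_k|+O(\eps_k^2),
\]
and both $r_k-r_{k-1}$ and $\hat y_k-\hat y_{k-1}$ are $O(\eps_k^2)$. By \eqref{eq:fluct}, $|\tilde a_k|\le\frac54\gamma|\tilde a_{k-1}|+O(\eps_k^2)$. Hence
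\begin{equation}
\label{eq:a}
a_k=\beta\Gamma(\eps_k)+O(\eps_k^2).
\end{equation}

\medskip\noindent\textit{Step 4: the modulus of $b$.}
By Proposition~\ref{prop:descent}, $\sum_k\E|W_k-V_k|^2<\infty$. The differences $b_k-b_{k-1}$ and $d_k-d_{k-1}$ are components of $W_k-V_k$, so they tend to $0$ a.s. Since $\zeta_k\to0$ and $|b_k|^2\ge\frac12$, equations \eqref{eq:b} and \eqref{eq:d} give $3R_k-2d_k\to0$ and $R_k-d_k\to0$. Thus $|b_k|\to1$ and $d_k\to0$ a.s.

\medskip\noindent\textit{Step 5: the argument of $b$.}
By the Borel-Cantelli lemma, for almost every scenario in $D$, the number $\eta$ is not dyadic and $|q_N-\eta|\ge N^{-2}$ for large $N$. Fix such a scenario, for which Step~4 also applies. By \eqref{eq:gap}, $|Q(s)-\eta|\ge(s+1)^{-2}$ for large $s$. Let
\[
s_k:=\log(1/\eps_k)=\log\log k,\qquad\Theta_k:=\Theta(s_k,\eta),\qquad\lambda_k:=\tfrac14\beta^3\eps_k^3\,|Q(s_k)-\eta|.
\]
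Then $\eps_k^4=o(\lambda_k)$, and \eqref{eq:a} yields $\zeta_k=\lambda_k(e^{i\Theta_k}+o(1))$. For large $k$ we also have
\[
|\Theta_k-\Theta_{k-1}|\le2\pi(s_k+1)^2(s_k-s_{k-1})=O(1/k)=o(\lambda_k).
\]
Write $b_k=|b_k|e^{i\theta_k}$ with $|\theta_k-\theta_{k-1}|\le\pi$. By \eqref{eq:b}, $b_{k-1}/b_k=t_k-\gamma\zeta_ke^{-2i\theta_k}$, where $t_k$ is real and tends to $1$. Taking arguments gives $\theta_k-\theta_{k-1}=\gamma\lambda_k(\sin(\Theta_k-2\theta_k)+o(1))$. So $\varphi_k:=2\theta_k-\Theta_k$ satisfies
\[
\varphi_k-\varphi_{k-1}=-2\gamma\lambda_k\big(\sin\varphi_k+o(1)\big)\to0.
\]
Let $t\notin\pi\mathbb Z$. For large $k$, any step which crosses a point of $t+2\pi\mathbb Z$ has the sign of $-\sin t$. Taking $t=\pm\pi/2$ shows that $(\varphi_k)$ is bounded. If its lower and upper limits were different, some $t\notin\pi\mathbb Z$ would be crossed infinitely often in both directions. Hence $(\varphi_k)$ converges. With $\chi:=\lim e^{i\varphi_k/2}$, which is measurable, we have
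\begin{equation}
\label{eq:lock}
b_k-\chi\,e^{i\Theta(s_k,\eta)/2}\to0\quad\text{a.s.\ on }D.
\end{equation}

\medskip\noindent\textit{Step 6: conclusion.}
Let $h\in L^2(P)$, and let $h_1(\eta)$ be the conditional expectation of $h\chi$ given $\eta$, under $P(\cdot\mid D)$. By \eqref{eq:lock} and Lemma~\ref{lem:mixing},
\[
\E[\mathbf 1_Dh\,b_k]=P(D)\int_0^1h_1(\eta)e^{i\Theta(s_k,\eta)/2}\dd\eta+o(1)\to0.
\]
Outside $D$ we have $\zeta=0$, so $b_k>0$ by \eqref{eq:b}, and $b_k\to1$. Thus $V_k$ and $W_k$ converge weakly to $V_\infty:=(0,\mathbf 1_{\Xi\setminus D},1,0)$. Since $\E|V_k-V_\infty|^2\to P(D)>0$, no subsequence converges strongly. This is (ii).

At $V_\infty$, the derivative $\partial_dF=d-R$ equals $1$ on $D$. The constraint is inactive and $\E_{J-1}$ is the identity, so Lemma~\ref{lem:subdiff} shows that the weak limit is not stationary. This is (iii). Finally, $a_k$, $A(c_k)$, $R_k$ and $d_k$ tend to $0$ a.s. Hence $\phi(w^k)=\E F(W_k)\to0$, and (i) follows from $\phi\geq0$.
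\end{proof}

\begin{rema}
\begin{enumerate}
\item If the same polynomial $F$ is used with a finitely supported law, \eqref{eq:reduced} is a bounded DRS sequence for a finite-dimensional semialgebraic problem. This is the situation in which the argument of \cite{LiPong} gives convergence of the whole sequence.
\item The stationarity of weak cluster points is left open in \cite[Remark~2.9]{CMP}. Theorem~\ref{thm:counter} disproves it for Problem~\ref{pb:main}. Our function $\phi_1$ is not weakly lower semicontinuous, so the example lies outside the abstract setting of that remark.
\end{enumerate}
\end{rema}

\subsection{The role of the information structure}
\label{subsec:sharp}

Adaptedness and the finite number of stages ensured that each stage sees the future through finitely many numbers. One example shows that neither hypothesis can simply be dropped.

\begin{prop}
\label{prop:sharp}
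There is a problem satisfying items (i)--(iii) of Assumption~\ref{ass:main} which has a Palais-Smale sequence $(u^k)$ with $\dist(u^k,\cS)\ge1$ for all $k$.
\end{prop}

\begin{proof}
Let $J=2$, $\tau_1=1$, $T=2$, and let $\xi$ be uniform on $(0,1)$. Take $\ell_0=\frac12|\cdot|^2$, $\ell_1=0$, $\psi_j=\iota_{[-1,1]^3}$, $x(0)=0$, and
\[
\dot x_1=\mathbf 1_{\{t<\xi\}}u_1,\qquad\dot x_2=\mathbf 1_{\{t>1\}}u_2,\qquad\dot x_3=\mathbf 1_{\{t>1\}}u_3.
\]
Let $g$ be smooth, compactly supported, and equal near $[-1,1]^3$ to
\[
x_1x_2+x_1^2x_3+\tfrac13x_3^3-\tfrac12(x_2^2+x_3^2).
\]
Let $X(\xi)$ be the final state, let $N(t):=\int_t^1(X_2+2X_1X_3)\dd\xi$, and let $[\,\cdot\,]$ denote the projection onto $[-1,1]$. By Lemma~\ref{lem:subdiff}, $u$ is stationary if and only if
\[
u=\big([-N],0,0\big)\ \text{ on }(0,1),\qquad u=\big(0,[X_2-X_1],[X_3-X_3^2-X_1^2]\big)\ \text{ on }(1,2).
\]
Let $u^k$ vanish on $(0,1)$ and equal $(0,(-1)^{\lfloor2^k\xi\rfloor},0)$ on $(1,2)$. The second condition holds, $|N|\le2^{-k}$, and the cost is $0$. So $(u^k)$ is a Palais-Smale sequence.

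Let $u$ be stationary. On $(1,2)$ we have $u_2=X_2$ and $u_3=X_3$. On $E:=\{\xi\mid X_3(\xi)\ne-1\}$, the last condition forces $X_1=X_3=0$ a.e. The derivative of an absolutely continuous function vanishes a.e.\ on its zero set. Since $X_1(\xi)=\int_0^\xi u_1$, we get $u_1=0$ a.e.\ on $E$, hence $N=0$ and then $X_2=-\dot N=0$ a.e.\ on $E$. In almost every scenario, therefore, $u_3=-1$ or $u_2=0$ on $(1,2)$. It follows that $\norm{u-u^k}\ge1$.
\end{proof}

\begin{rema}
The same dynamics are adapted if $\xi$ is revealed at the random time $\xi$, that is, if $u(t)$ may depend on $\min(\xi,t)$. On $(0,1)$, the condition for $u_1$ becomes $u_1(t)=\mathbf 1_{\{t<\xi\}}[-N(t)/(1-t)]$. Along $(u^k)$ we have $|N(t)|/(1-t)\le\min(1,2^{-k}/(1-t))\to0$, and the rest of the proof is unchanged. So Theorem~\ref{thm:PS} does not extend to general filtrations. In both settings the sequence $(u^k)$ is not generated by the algorithm, and we do not know whether DRS iterates can stay away from $\cS$.
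\end{rema}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:gronwall}}
\label{app:gronwall}

Let $u,u'$ lie in a bounded subset of $\cH_0$, hence of $L^1$. We apply Gronwall's lemma successively to
\begin{gather*}
|\dot x|\le K(1+|u|)(1+|x|),\qquad|\dot p|\le C(1+|u|)(1+|p|),\\
|\dot x-\dot x'|\le C(1+|u|)|x-x'|+C|u-u'|,\\
|\dot p-\dot p'|\le C(1+|u|)(|p-p'|+|x-x'|)+C|u-u'|,
\end{gather*}
using $|p(T)|\le C$ and $|p(T)-p'(T)|\le C|x(T)-x'(T)|$. Here $C$ does not depend on $\xi$. This proves the estimates on $x$ and $p$. The expression of $\nabla\Phi$ is the usual adjoint formula, and the estimates on $\Phi$ and $\nabla\Phi$ follow because $\nabla\ell_0$ is Lipschitz.

\subsection{Proof of Lemma~\ref{lem:subdiff}}
\label{app:subdiff}

The orthogonal projection onto $\mathcal N$ acts as $\E_j$ on $I_j$. By Pythagoras' theorem, we may replace $u$ by its projection in the definition of $\prox{\gamma\phi_2}(u)$. The pointwise minimizer is then non-anticipative, which proves the first formula.

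On $\cA$, Lemma~\ref{lem:gronwall} gives $\phi_1(u')=\phi_1(u)+\sclr{G(u),u'-u}+O(\norm{u'-u}^2)$. Since $\phi_2$ is convex and $\dom\phi_2\subset\cA$, we get $\hat\partial\phi(u)=G(u)+\partial\phi_2(u)$. So $r\in\hat\partial\phi(u)$ if and only if $u=\prox{\phi_2}(u+r-G(u))$. By the first formula, this means $\E_j[r-G(u)]\in\partial\psi_j(u)$ on $I_j$. It remains to note that $\E_jG(u)=\nabla\ell_0(u)-y[u]$.

\subsection{Proof of Proposition~\ref{prop:descent}}
\label{app:descent}

Choose $R_0$ such that, a.s., $\norm{u^0}_2\le R_0$ and $\norm w_2\le R_0-1$ for $w\in\cA$. Choose $M$ such that $\Phi\ge-M$ everywhere and such that, on the ball of radius $R_0+1$, it bounds $\Phi$, $\norm{\nabla\Phi}_2$ and the Lipschitz constant of $\nabla\Phi$. Let $\gamma\le\gamma_0:=1/(4M)$.

Let $\norm u_2\le R_0$. Outside the closed unit ball around $u$, the function $\Phi(\cdot,\xi)+\frac1{2\gamma}\norm{\cdot-u}_2^2$ exceeds $M\geq\Phi(u,\xi)$. On that ball it is strongly convex, and $v\mapsto u-\gamma\nabla\Phi(v,\xi)$ is a contraction of the ball. The fixed point is thus the unique global minimizer, and it is Borel in $(u,\xi)$. By induction, the iterates are well defined, $\norm{u^k}_2\le R_0$ a.s., and
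\[
u^k=v^k+\gamma G(v^k),\qquad u^{k+1}=w^k+\gamma G(v^k).
\]
Hence $w^k-v^{k+1}=\gamma(G(v^{k+1})-G(v^k))$. Since $\gamma M\le\frac14$, this gives $\norm{w^k-v^{k+1}}\le\frac13\norm{w^k-v^k}$.

The point $w^k$ minimizes
\[
\mathscr L_k(w):=\phi_1(v^k)+\sclr{G(v^k),w-v^k}+\tfrac1{2\gamma}\norm{w-v^k}^2+\phi_2(w).
\]
For $w\in\dom\phi_2$, Taylor's inequality in each scenario gives
\[
\tfrac3{8\gamma}\norm{w-v^k}^2\le\mathscr L_k(w)-\phi(w)\le\tfrac5{8\gamma}\norm{w-v^k}^2.
\]
Therefore
\[
\mathscr L_{k+1}(w^{k+1})\le\mathscr L_{k+1}(w^k)\le\phi(w^k)+\tfrac5{72\gamma}\norm{w^k-v^k}^2\le\mathscr L_k(w^k)-\tfrac1{4\gamma}\norm{w^k-v^k}^2.
\]
As $\phi$ is bounded below, $\sum_k\norm{w^k-v^k}^2<\infty$, and $\mathscr L_k(w^k)$ and $\phi(w^k)$ have a common finite limit. Finally, by Lemma~\ref{lem:subdiff}, the vector $\gamma^{-1}(v^k-w^k)+G(w^k)-G(v^k)$ belongs to $\hat\partial\phi(w^k)$, and it tends to $0$.

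\subsection{Proof of Lemma~\ref{lem:coding}}
\label{app:coding}

For $1\le j\le J-1$, fix a countable algebra generating the Borel sets of $\Xi_2\times\dots\times\Xi_j$, and a countable dense subset of $L^2(I_j;B)$. Let $(e_{j,l})_{l\in\N}$ enumerate the simple functions built from them. For any Borel probability measure, every measurable map into $L^2(I_j;B)$ is a limit in probability of such functions, hence an a.s.\ limit of a sequence of them.

Let $Y:=(\N^\N)^{J-1}$. For $s=(s_1,\dots,s_{J-1})\in Y$, define
\[
u_s(\xi')|_{I_j}:=\lim_{l\to\infty}e_{j,s_j(l)}(\xi_2,\dots,\xi_j)
\]
if the limit exists, and $u_s(\xi')|_{I_j}:=0$ otherwise. Since $L^2(I_j;B)$ is complete and separable, this map is Borel in $(s,\xi')$. It has the two required properties.

\end{document}
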